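# Lossless Self-Configurable Camera Networks: A Tight Bandwidth Law for Distributed Area Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neighbors a camera must listen to in distributed area monitoring. Each camera has a planar field of view with angle $\theta$, selects at most $\alpha$ neighbors, and scores its heading by the marginal gain over those neighbors. Known guarantees for such self-configurable networks vanish as the team grows. We prove that $\alpha=O(1/\theta)$ neighbors can always be chosen so that the cameras' rewards add up exactly to the team's coverage, for any number of cameras and any distribution of targets. This yields a bandit algorithm with the guarantee of a fully centralized network. More generally, once $\alpha$ exceeds an absolute constant, the best worst-case approximation ratio of no-regret marginal-gain coordination is $\Theta(\min\{1,\alpha\theta\})$. With $n$ cameras, nearest or random neighbors guarantee only $O(\alpha/n)$. The main step is geometric: any $n$ congruent sectors admit a graph with $O(n/\theta)$ edges in which the sectors containing any given point induce a connected subgraph.

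## I. Introduction

Large camera teams must decide where to look while each camera hears only a few others. Xu and Tzoumas [1] proposed letting the cameras choose whom to hear. Their algorithm, Anaconda, addresses

$$\max_{a_{i,t}\in\mathcal V_i}\ \sum_{t=1}^T f(\{a_{i,t}\}_{i\in\mathcal N}), \tag{1}$$

where $f$ is submodular and is known only through bandit feedback. Each agent learns an action with high marginal gain over its neighbors. It also learns which $\alpha$ neighbors overlap most with its action, as measured by the *Value of Coordination* (VoC).

In the area-monitoring simulations of [1], a few neighbors perform very well. The available bounds do not show that any fixed number suffices:

*(a) Curvature bounds.* The a priori bound [1, Theorem 1] is vacuous when the curvature $\kappa_f$ equals one. This happens as soon as one field of view (FOV) of positive value is covered by the other available FOVs.

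*(b) Topological bounds.* The a posteriori ratio [1, Theorem 2] is $1/(1+\kappa_f\beta)$, where $\beta$ is the sum of the agents' rewards divided by the team's value. There, $\beta$ is bounded by a fractional independence number, following [2], [3]. For $n$ agents with $\alpha$ neighbors each, that number is at least $n/(2\alpha+1)$ by Turán's theorem.

*(c) Redundancy bounds.* The bounds in [4] and the recent [5] subtract the overlap between agents that do not communicate. This term grows with the density of the team.

We therefore ask what bandwidth a self-configuring camera needs, and whether it must grow with the team.

**Contributions.** The required bandwidth is determined by the angle of view $\theta$ alone.

*a) Lossless networks.* With $O(1/\theta)$ neighbors per camera, $\beta=1$ is attainable for all target distributions at once (Theorem 1).

*b) Approximation performance.* We give a one-hop bandit algorithm that attains the centralized ratio $1/(1+\kappa_f)$ at that bandwidth, and $\Omega(\alpha\theta)$ below it (Theorem 2). Similar bounds hold at the rest points of Anaconda (Theorem 3).

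*c) Tightness.* No rule for choosing neighbors lets no-regret marginal-gain coordination guarantee more than $O(\alpha\theta)$ (Theorem 4). Rules that use only the cameras' positions guarantee $O(\alpha/n)$ (Theorem 5).

**Comparison with earlier geometric work.** Our tool is a sparse *support* of a set system. Planar supports are known for disks and, more generally, for non-piercing regions [6]. Sectors can pierce one another, so these results do not apply. Our argument is closer to the study of unions of fat triangles [7], [8], and it borrows from approximate Voronoi diagrams [9] the idea of separating quadtree cells from point clusters. The dependence on the angle in our bounds has no logarithmic loss, unlike that in [8] (Remark 1).

## II. Bandwidth-Limited Area Monitoring

We use the model of [1] and the following notation:

- $\mathcal N=\{1,\dots,n\}$ is the set of cameras;
- $f(a\mid\mathcal A)\triangleq f(\mathcal A\cup\{a\})-f(\mathcal A)$;
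- $a_{\mathcal J}\triangleq\{a_j\}_{j\in\mathcal J}$;
- $\mathrm{OPT}$ is the largest value of $f$ with one action per camera.

All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Cameras.** Camera $i$ has a fixed position in the plane and a finite set $\mathcal V_i$ of headings. Action $a\in\mathcal V_i$ produces a closed sector $S(a)$ with apex at the camera, radius $1$, and angle $\theta\in(0,2\pi]$. Actions of different cameras are distinct elements. Let $V\triangleq\max_i|\mathcal V_i|$.

**Objective function.** We take $f(\mathcal A)=\mu\big(\bigcup_{a\in\mathcal A}S(a)\big)$ for an unknown finite Borel measure $\mu$. Examples are the area of a region of interest and a weighted count of targets.

**Communication constraints.** In each round, camera $i$ receives the sectors of a set $\mathcal N_i\subseteq\mathcal M_i$ of at most $\alpha$ other cameras. It can then evaluate $f$ on subsets of $\{a_i\}\cup a_{\mathcal N_i}$ only. The set $\mathcal M_i$ includes all other cameras within distance $4$. Let $M\triangleq\max_i|\mathcal M_i|$.

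**Definition 1** (Curvature [10] and VoC [1]). With $\mathcal V=\bigcup_i\mathcal V_i$,

$$\kappa_f\triangleq1-\min_{a:\,f(a)>0}\frac{f(a\mid\mathcal V\setminus\{a\})}{f(a)},\qquad \mathrm{VoC}(a_i;\mathcal N_i)\triangleq f(a_i)-f(a_i\mid a_{\mathcal N_i}).$$

**Definition 2** (Overcount). The *residual* of camera $i$ is $S(a_i)\setminus\bigcup_{j\in\mathcal N_i}S(a_j)$. The *overcount* of a network is the largest number of residuals that share a point.

Camera $i$'s reward $f(a_i\mid a_{\mathcal N_i})$ is the measure of its residual. Hence, for the joint action $\mathcal A=a_{\mathcal N}$, overcount at most $b$ implies

$$\sum_{i\in\mathcal N}f(a_i\mid a_{\mathcal N_i})\le b\,f(\mathcal A)\quad\text{for every }\mu. \tag{2}$$

**Definition 3** (Marginal-Gain Algorithm). In a *marginal-gain algorithm*, the reward of each action in each round is its marginal gain over the current actions of at most $\alpha$ other cameras, chosen by any rule. Each camera has expected regret $o(T)$ against each of its fixed actions.

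Anaconda is such an algorithm [1, Lemma 2].

**Problem 1.** Given $\alpha$ and $\theta$, find the best asymptotic approximation ratio for (1) that a marginal-gain algorithm guarantees over all teams and all $\mu$.

## III. Poll-and-Peel Algorithm

Let $C$ be the absolute constant of Theorem 1 below, and define

$$b(k)\triangleq\left\lceil \frac{C}{k\theta}\right\rceil .$$

### A. Neighbor Selection

Peel repeatedly removes a camera whose overlap with all remaining cameras is already covered by a few of them. It does not use $\mu$.

> **Algorithm 1: Peel$(\mathcal F,k)$, for a family $\mathcal F$ of sectors**
> 1. Split the circle of headings into $b(k)$ equal intervals, and partition $\mathcal F$ accordingly.
> 2. In each part, repeat steps 3–4 until the part is empty.
> 3. Find the lexicographically first pair of a sector $S_i$ and a set $\mathcal J$ of at most $k$ other sectors, all remaining in the part, such that $\mathcal J$ covers the intersection of $S_i$ with every other sector remaining in the part.
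> 4. Assign the neighborhood $\mathcal J$ to $i$, and remove $S_i$.

### B. Action Coordination

Time is divided into epochs of $L\triangleq\lceil M/\alpha\rceil+1$ rounds. Each camera runs Exp3 with one update per epoch.

> **Algorithm 2: Poll-and-Peel, one epoch of camera $i$**
> 1. Draw $a_i$ from Exp3 and hold it throughout the epoch.
> 2. Listen to the cameras in $\mathcal M_i$, at most $\alpha$ per round.
> 3. For each half-open unit grid square $Q$ that meets $S(a_i)$, run Peel$(\mathcal F_Q,\lfloor\alpha/9\rfloor)$, where $\mathcal F_Q$ is the family of current sectors meeting $Q$.
> 4. Let $\mathcal N_i$ be the union of the neighborhoods assigned to $i$.
> 5. In the last round, listen to $\mathcal N_i$ and give Exp3 the reward $f(a_i\mid a_{\mathcal N_i})$.

A sector meets at most nine grid squares, so $|\mathcal N_i|\le\alpha$. The cameras of $\mathcal F_Q$ are within distance $2+\sqrt2<4$ of one another, so each knows $\mathcal F_Q$ and computes the same output. No message is relayed.

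## IV. Suboptimality Guarantees

We first bound the overcount, then derive approximation ratios, and finally show that they are tight. The proofs are in the appendices.

### A. Overcount Bound

**Definition 4** (Support). A *support* of a finite family of sets is a graph on the family in which, for every point, the sets containing that point induce a connected subgraph.

**Proposition 1** (Sparse Supports). *Any $n$ congruent sectors of angle $\theta$, with headings in an interval of length $w$, have a support with $O((1+w/\theta)\,n)$ edges.*

**Theorem 1** (Overcount of Peel). *There is an absolute integer constant $C$ such that, for every $k\ge C$ and every finite family $\mathcal F$ of unit sectors of angle $\theta$, step 3 of Peel$(\mathcal F,k)$ always succeeds. The resulting network has overcount at most $b(k)$. If also $k\ge C/\theta$, the residuals partition the union of the sectors, so*

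$$\sum_{i} f(a_i\mid a_{\mathcal N_i})=f(\mathcal A)\quad\text{for every }\mu.$$

For a general submodular function, the chain rule gives this identity when every agent hears all its predecessors. Cameras need only $O(1/\theta)$ predecessors, provided the order is chosen well.

### B. A Priori Bound

**Theorem 2** (Performance of Poll-and-Peel). *Let $\alpha\ge9C$, let $L$ divide $T$, and suppose $f(a)\le1$ for all actions. Then*

$$\mathbb E\left[\frac1T\sum_{t=1}^Tf(\mathcal A_t)\right]\ge\frac{\mathrm{OPT}-n\sqrt{2LV\ln V/T}}{1+\kappa_f\,b(\lfloor\alpha/9\rfloor)} .$$

The asymptotic ratio is $\Omega(\min\{1,\alpha\theta\})$. When $\lfloor\alpha/9\rfloor\ge C/\theta$, it is $1/(1+\kappa_f)\ge1/2$, the guarantee that [1] obtains when every camera hears every other.

### C. Rest Points of Anaconda

Call a list of $\alpha$ neighbors *greedy* if each entry maximizes the increase in VoC over the preceding entries. These are the lists at which none of Anaconda's neighbor-selection learners can improve its reward.

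**Theorem 3** (Performance at Rest Points). *Suppose each $a_i$ maximizes $f(\,\cdot\mid a_{\mathcal N_i})$ over $\mathcal V_i$. Then $f(\mathcal A)\ge\mathrm{OPT}/(1+\kappa_f\beta)$, with $\beta$ as follows for an absolute constant $C'$.*

1. *If each $\mathcal N_i$ maximizes VoC and $\alpha\ge C$, then $\beta=b(\alpha)$.*
2. *If each $\mathcal N_i$ is greedy and $\alpha\ge C'\ln(M+2)$, then $\beta=O(1+1/(\alpha\theta))$.*
3. *If each $\mathcal N_i$ is greedy and $\alpha\ge C'\big(\ln(M+2)+\theta^{-1}\ln(2/\epsilon)\big)$ with $0<\epsilon\le1$, then $\beta=1+\epsilon$.*

Thus maximizing VoC achieves the bound without any geometric computation. We do not claim that Anaconda always reaches a rest point. Theorem 2 needs no such assumption.

### D. Matching Lower Bound

**Theorem 4** (Bandwidth Lower Bound). *If $\alpha\ge1$ and $\alpha\theta\le1/8$, there is an instance with two headings per camera on which every marginal-gain algorithm satisfies*

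$$\limsup_{T\to\infty}\ \mathbb E\left[\frac1T\sum_{t=1}^Tf(\mathcal A_t)\right]\le128\,\alpha\theta\cdot\mathrm{OPT}.$$

*The measure $\mu$ can be taken to be area on a region of interest.*

Theorems 2 and 4 answer Problem 1: for $\alpha\ge9C$, the ratio is $\Theta(\min\{1,\alpha\theta\})$. Up to a constant factor, the angles of a camera's neighbors must add up to a full turn.

## V. Decision Time Analysis

Let $\tau_f$, $\tau_c$ and $\tau_p$ be the times for one evaluation of $f$, one communication round, and one run of Peel. An epoch uses two evaluations, $L$ rounds, and at most nine runs. Theorem 2 therefore gives the following.

**Corollary 1** (Convergence Time). *Poll-and-Peel comes within $\epsilon\in(0,1]$ of its asymptotic guarantee in time*

$$O\big[(\tau_f+\tau_p+\tau_c(1+M/\alpha))\,n^2V\ln(2V)/\epsilon^2\big].$$

As in [1], the number of rounds is quadratic in $n$ and linear in $M$. By exhaustive search, $\tau_p=(M+2)^{O(\alpha)}$. This is polynomial for fixed $\theta$, because bandwidth beyond $O(1/\theta)$ is never needed.

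## VI. Necessity of Self-Configuration

In the simulations of [1], optimized neighborhoods outperform nearest and random neighbors. In the worst case, the gap is unbounded.

**Theorem 5** (Position-Based Neighborhoods). *Let $\theta\le\pi/2$ and $n\ge4\alpha\ge4$. Suppose the neighborhoods are drawn afresh in every round from a distribution that depends only on the cameras' positions. Then there is an instance with $n$ cameras on which every marginal-gain algorithm using these neighborhoods has asymptotic ratio at most $64\alpha/n$.*

For fixed $\theta$ and a sufficiently large fixed $\alpha$, these rules have ratio $O(1/n)$, while Poll-and-Peel has ratio at least $1/2$.

## VII. Conclusion

A planar camera network needs $\Theta(1/\theta)$ self-selected neighbors per camera for marginal-gain coordination to match the centralized guarantee, regardless of its size and density. Planarity matters: for conical FOVs in space, no bandwidth independent of $n$ suffices (Remark 2).

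**Future work.** The constant $C$ from our proof is large, so the results do not certify the bandwidths $\alpha\le5$ simulated in [1]. Other open questions are whether greedy neighborhoods need the term $\ln(M+2)$, and whether cameras with unequal ranges obey the same law.

## Appendix A: Sparse Supports for Sectors

We first prove three lemmas, then Proposition 1 and Theorem 1. The plan is to connect nearly identical sectors directly, and then to merge families with increasingly different headings. Each merge takes place in cells within which every shape looks like a half-plane or a disk.

**Lemma 1** (Disks and Half-Planes; cf. [6]). *Any $k$ closed disks and half-planes have a support with at most $4k$ edges.*

*Proof.* Fix one point for each membership pattern, and replace each half-plane by a large disk containing the same fixed points. Map the disk with center $c$ and radius $r$ to $(c,|c|^2-r^2)\in\mathbb R^3$. The disks containing a given point are then those mapped into a closed half-space.

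Take the edge graph of the convex hull of the images, with one disk per vertex. It is planar, and the vertices in any half-space induce a connected subgraph. Join every other disk to at most four vertices whose convex hull contains its image. A half-space containing that image contains one of these vertices. ∎

We use the following terms:

- A *body* is a convex polygon with at most six vertices, or an affine image of a sector of angle less than $\pi$.
- A body is the intersection of its *constraints*: one closed half-plane per straight side, and an elliptic disk for the curved side, if there is one.
- A body of diameter $d$ is *$m$-fat* if it contains a disk of radius $d/m$.
- A family has *density at most $m$* if every axis-parallel square of side $s>0$ meets at most $m$ members of diameter at least $s$.

**Lemma 2** (Subdivision). *Let $m,N\ge1$ be integers, and consider $N$ $m$-fat bodies. A square containing them in its interior can be cut into open convex polygons, called cells, with $O(mN)$ sides in total, such that:*

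1. *If a body $B$ meets a cell $\sigma$, then $B\cap\sigma=H\cap\sigma$ for a single constraint $H$ of $B$.*
2. *Consider any family of compact convex sets with nonempty interiors and density at most $m$. Suppose its members are assigned to distinct bodies and each contains a vertex of its body. Then there are $O(mN)$ pairs of a member and a cell that meets the member's boundary.*

*Proof.* For property 1, it suffices that $\sigma$ meets at most one side of $B$. To see this, let $H$ be the constraint of that side, or any constraint if no side is met. If the convex set $H\cap\sigma$ had points both inside and outside $B$, the segment between them would meet another side.

If $N<m$, cut along the lines of all straight sides. These $O(N)$ lines give $O(N^2)$ cell sides, and a convex curve meets $O(N)$ cells. Both properties follow. Assume now that $N\ge m$.

*Rectangles.* Mark the vertices of all bodies, with multiplicity. Take a large square as the root of a quadtree of half-open dyadic squares. List the marked points in depth-first order, so that each dyadic square contains a consecutive block. Call every $m$-th point a *guard*.

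If a dyadic square $D$ has at least two guards, its *core* is the smallest dyadic square containing them, or their common location if they all coincide. Otherwise, its core is empty. In every case, fewer than $2m$ marked points of $D$ lie outside its core. A square core is the smallest dyadic square containing some two consecutive guards. Hence there are $O(N/m)$ square cores.

Form a collection from the root, the square cores, and the eight equal-sized neighbors of each square core, omitting squares outside the root. Close it under lowest common ancestors. The result $\mathcal Q$ has $O(N/m)$ members.

For each quadtree child $Q$ of a member of $\mathcal Q$, the members contained in $Q$ have at most one maximal element $Q'$. Put $Q'=\emptyset$ if there is none. The sets $Q\setminus Q'$ partition the root, and each splits into at most four rectangles. This gives $O(N/m)$ rectangles.

Fix a rectangle $\Delta\subseteq Q\setminus Q'$, and let $s$ be the side of $Q$. The concentric square $3Q$ consists of 36 dyadic squares of side $s/2$. Call a marked point:

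- *far* if it lies outside $3Q$;
- *clustered* if it lies in the core of one of these 36 squares;
- *exceptional* otherwise.

There are at most $72m$ exceptional points. If one of the 36 cores is a square $P$, then each of the nine squares forming $3P$ is disjoint from $Q$ or contained in $Q'$. Therefore,

$$\Delta\cap3P=\emptyset. \tag{3}$$

*Cells.* Put $q=7m$. We cut $\Delta$ by $O(m)$ lines so that no cell contains a non-exceptional point, and any two points of a cell subtend an angle less than $1/m$ at every such point.

- For the far points, use a grid of spacing $s/q$. These points are at distance at least $s$, so the angle is at most $(\pi/2)\sqrt2/q<1/m$.
- For a core that is a point, use $q$ equally spaced lines through it. The angle is at most $\pi/q<1/m$.
- For a square core, choose coordinates $(u,v)$ in which its closure is $[-1,1]^2$. Use the lines $v=ju/q$ and $u=jv/q$ for $|j|\le q$, and the lines $u=q/j$ and $v=q/j$ for $1\le|j|\le q$.

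To verify the last case, assume by symmetry that the cell lies in $u\ge|v|$. Then $u\ge3$ by (3). Each of $x=1/u\in(0,1/3]$ and $y=v/u\in[-1,1]$ varies by at most $1/q$ on the cell. The slope from a point $(u_0,v_0)$ of the core to $(u,v)$ is

$$\frac{y-v_0x}{1-u_0x}.$$

Its partial derivatives in $x$ and $y$ are at most $9/2$ and $3/2$ in absolute value. So the slope, and hence the angle, varies by at most $6/q<1/m$.

Finally, cut $\Delta$ along the lines of all straight sides of every body with an exceptional vertex. Each rectangle has $O(m)$ lines, so the cells have $O(m^2\cdot N/m)=O(mN)$ sides in total.

*Property 1.* If $B$ has an exceptional vertex, the cells of $\Delta$ meet none of its straight sides. Otherwise, suppose a cell contains points $p,p'$ on different sides of $B$. Neither is a vertex, so the chord $pp'$ cuts $B$ into two parts, each containing a vertex. One part contains a disk of radius $d/(2m)$, where $d$ is the diameter of $B$. At a vertex of the other part, this disk subtends an angle at least $1/m$. Every segment from that vertex to the disk crosses $pp'$. Thus $p,p'$ subtend at least $1/m$ there, a contradiction.

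*Property 2.* Each member contains its own marked point. We count the members meeting $\Delta$ by the type of that point.

- At most $72m$ have an exceptional point.
- Those with a far point meet $Q$ and have diameter at least $s$, so there are at most $m$.
- Those with a point in a square core $P$ have diameter at least the side of $P$, by (3). There are at most $m$ per core.
- At most $m$ contain a given point core, by the density bound for arbitrarily small squares.

Thus $O(m)$ members meet $\Delta$. The boundary of each is a convex curve, so it meets $O(m)$ cells of $\Delta$. Summing over the rectangles gives $O(mN)$. ∎

**Remark 1.** Triangles with all angles at least $\delta$ are $O(1/\delta)$-fat. By property 1, the uncovered part of each cell is convex. Hence the union of $N$ such triangles has $O(N/\delta)$ holes, compared with the bound $O((N/\delta)\log(2/\delta))$ of [8].

A *corner* of a union $U$ of polygons is a point near which the complement of $U$ is an open angle less than $\pi$ with apex at that point. Write $|\sigma|$ for the number of sides of a cell $\sigma$.

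**Lemma 3** (Representatives). *Let $U$ be the union of some of the polygonal bodies in Lemma 2, and suppose it has $v$ corners in a cell $\sigma$. Then $\sigma\setminus U$ is empty or is a convex polygon with at most $|\sigma|+v$ sides not on $\partial\sigma$. Moreover, at most $|\sigma|+v$ of these bodies, called representatives, cover $U\cap\sigma$.*

*Proof.* The set $X=\sigma\setminus U$ is the intersection of $\sigma$ with open half-planes. If it is empty, Helly's theorem gives at most $3\le|\sigma|$ bodies that cover $\sigma$.

Otherwise, orient $\partial X$ counterclockwise. Each side not on $\partial\sigma$ ends at a corner in $\sigma$ or on a side of $\sigma$. By convexity, at most one ends on each side of $\sigma$. This bounds the number of such sides by $|\sigma|+v$. Take one body defining each of them. ∎

**Proof of Proposition 1.**

*Step 1: Reductions.* If $\theta>1/10$, split each sector into at most 63 equal sectors of angle in $[1/20,1/10]$. A support of the pieces gives a support of the original sectors by identifying the pieces of each. So assume $\theta\le1/10$.

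It suffices to obtain connectivity at almost every point. Indeed, fix one point for each membership pattern. Move each apex backward along its axis by a small $\epsilon$, and increase the common radius by $2\epsilon$. The new sectors are congruent and contain the old ones in their interiors. Each old pattern now occurs on an open set.

Put $m_0=\lceil1+w/\theta\rceil$. As we add edges, call two sectors *joined at $z$* if a path of sectors containing $z$ connects them.

We will use the following rescaling. Suppose that, after a rotation, all directions from the apexes into some of the sectors lie in $[-\psi,\psi]$. Divide the ordinate by $\lambda=\min\{1,\psi\}$. Each of these sectors then fits in a square of side 2. A convex subset of original area at least $\theta/100$ now has area at least $\theta/(100\lambda)$ and perimeter at most 8. Since the inradius is at least the area divided by the perimeter,

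$$\text{every such subset becomes }O(\psi/\theta)\text{-fat}. \tag{4}$$

*Step 2: Groups.* Divide the headings into $O(m_0)$ *classes* of width $\theta/4$. Give each class a frame whose abscissa points in the class's central direction and whose ordinate is divided by $\theta$. A *group* consists of the sectors of one class with apexes in the same square of a grid of spacing $1/10$ in this frame.

Center that square at the origin. Each sector of the group then has these properties:

- It lies in $[-0.05,1.05]\times[-0.7,0.7]$, and its arc has abscissa at least $0.94$.
- Its upper side has slope at least $3/8$, and its lower side has slope at most $-3/8$.
- Consequently, it contains $K=[0.45,0.55]\times[-0.05,0.05]$ in its interior.

Let $o$ be the center of $K$. The rays from $o$ going up, down and right cross every sector's upper side, lower side and arc, respectively. Between two consecutive rays, each sector's boundary consists of two curves, each running from a ray to a vertex of the sector. This gives six kinds of curves.

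Fix one kind. In polar coordinates about $o$, with the angle measured from the starting ray, its curves are graphs of functions $\rho_i$ on intervals $[0,t_i]$. Two of them either coincide on their common domain or meet at most once, transversally. This is clear for segments. For arcs, suppose distinct unit circles with centers $c,c'$ meet at a point $p$ on both arcs. They are not tangent, since both surround $o$. Their other intersection is $c-(p-c')$, which lies behind the apex $c$ and so is not on its arc.

Insert the curves in decreasing order of $t_i$. Maintain their upper envelope as a list of intervals, each labeled by a curve. When $i$ is inserted, each earlier curve is at least $\rho_i$ exactly on a prefix or a suffix of $[0,t_i]$, possibly empty. Connect $i$ to:

- a curve with the longest such prefix;
- a curve with the longest such suffix;
- the labels of all envelope intervals that meet the gap between these two.

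On that gap, $i$ becomes the envelope. An insertion creates at most two intervals and deletes all but at most two of the intervals meeting the gap. So a group of $n_g$ sectors receives $O(n_g)$ edges, and the envelope has $O(n_g)$ intervals.

A point under curve $i$ and under an earlier curve also lies under an earlier neighbor of $i$. Thus the curves of this kind above any given point are connected.

Between each two consecutive rays, overlay the two envelopes, and connect the two labels wherever both are present. This adds $O(n_g)$ edges. Now **all sectors of one group that contain a point $z\ne o$ are joined at $z$.**

*Step 3: Tiles and caps.* On each overlay interval, the boundary of the group's union is the maximum of at most two curves, which cross at most twice. So this boundary consists of $O(n_g)$ pieces, each on one side of one sector, its *owner*.

For a piece with endpoints $p,p'$, define its *tile* as $\operatorname{conv}(K\cup\{p,p'\})$. If the piece is an arc, also define its *cap* as its convex hull. Both lie in the owner. The group's union is star-shaped about $o$, so it equals the union of its tiles and caps.

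The chords $pp'$ bound a star-shaped polygon with $O(n_g)$ vertices. The set $K$ lies strictly on the inner side of every chord's line. For a straight piece, this holds because $K$ is interior to the owner. For an arc, it holds because $K$ is inside the owner's disk and disjoint from the cap. Hence $K$ is in the kernel of the polygon, and the union of the tiles is exactly this polygon.

Each tile is a body of area at least $\theta/100$ in the original plane. Each cap contains a vertex of its own tile.

*Step 4: Joining the tiles.* Split each class into 400 *layers* according to the groups' grid coordinates modulo 20. Different groups of one layer have disjoint unions. List the layers by class, and build a balanced binary tree on this list. Its height $h_{\max}$ satisfies $2^{h_{\max}}=O(m_0)$.

For a node $W$, let $N_W$ be its number of tiles, $U_W$ their union, and $v_W$ the number of corners of $U_W$. We establish two claims by induction on the height $h$ of $W$:

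(a) $v_W=O(2^hN_W)$.

(b) For almost every $z$, the owners of all tiles of $W$ that contain $z$ are joined at $z$.

At a leaf, these follow from Steps 2 and 3. Now let $W$ have children $W_1,W_2$. Its directions lie in an interval of half-length $2^h\theta$. By (4) and Lemma 2, its tiles have a subdivision with $\sum_\sigma|\sigma|=O(2^hN_W)$.

Every corner of $U_W$ is a vertex of

$$\sigma\setminus U_W=(\sigma\setminus U_{W_1})\cap(\sigma\setminus U_{W_2})$$

for some cell $\sigma$. Counting the sides of these convex polygons by Lemma 3 gives

$$v_W\le v_{W_1}+v_{W_2}+3\sum_\sigma|\sigma|=v_{W_1}+v_{W_2}+O(2^hN_W).$$

Summing this geometric series over the subtree proves (a).

In each cell, take representatives for $U_{W_1}$ and for $U_{W_2}$. Within the cell, each agrees with a half-plane. Apply Lemma 1 to these half-planes, and add the corresponding edges between owners. If a point $z$ of the cell lies in both unions, it lies in a representative from each, and their owners are now joined at $z$. With the induction hypothesis, this proves (b).

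By Lemma 3 and (a), node $W$ adds $O(2^hN_W)$ edges. There are $O(n)$ tiles, so the whole tree adds $\sum_{h\le h_{\max}}O(2^hn)=O(m_0n)$ edges.

*Step 5: Density of the caps.* Rescale the whole family as in (4), with $\psi=(w+\theta)/2$. Note that $\theta\le2\lambda$. We claim that the rescaled caps have density $O(m_0)$.

A rescaled square of side $s$ is an $s\times\lambda s$ rectangle $\Pi$ in the original plane. A cap whose arc has length $\ell\le\theta$ has rescaled diameter at most $\ell/\lambda$. So it counts only if $\lambda s\le\ell\le\theta$, which forces $s\le2$.

Fix a class. Its central direction has sine at most $\lambda$ in absolute value. Thus $\Pi$ has extent at most $2s\le4$ along that direction, and at most $2\lambda s\le2\theta$ across it. It therefore meets $O(1)$ groups of the class.

Fix one of these groups. Relative to $o$, its caps lie between $0.44$ and $0.55$ along the class direction, and within $0.7\theta$ across it. Their points in $\Pi$ are therefore seen from $o$ within an angle $O(\lambda s+\theta s)=O(\lambda s)$.

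The caps occupy angular intervals at $o$ with disjoint interiors. By the inscribed angle theorem, each counted cap occupies an angle of at least $\ell/2\ge\lambda s/2$. So each group contributes $O(1)$ caps, which proves the claim.

*Step 6: Joining the caps.* Connect the owners of every two intersecting caps. By Step 5, each cap meets $O(m_0)$ caps of at least its own rescaled diameter. This adds $O(m_0n)$ edges.

Apply Lemma 2 to all rescaled tiles and sectors, with $m=O(m_0)$. In each cell $\sigma$, list:

- representatives for the union of all tiles;
- the owner of every cap whose boundary meets $\sigma$;
- the owner of one cap containing $\sigma$, if there is one.

By Lemma 3, claim (a) at the root, and property 2 of Lemma 2, the lists have total length $O(m_0n)$. In the original plane, each listed object agrees on $\sigma$ with a half-plane or a disk. Apply Lemma 1 to each list and add its edges, replacing tiles by their owners.

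Suppose $z\in\sigma$ lies in both a tile and a cap. Then it lies in a listed tile and in a cap whose owner is listed, and the two owners are joined at $z$. Hence, for almost every $z$, the owners of all tiles and caps containing $z$ are joined at $z$. By Steps 2 and 3, every sector containing $z$ is joined to one of them. The graph has $O(m_0n)$ edges. ∎

**Proof of Theorem 1.** Let $c$ be the constant in Proposition 1, and take an integer $C\ge8\pi c$. The sectors remaining in a part have headings in an interval of length $w=2\pi/b(k)\le2\pi k\theta/C$. So they have a support with average degree at most

$$2c\,(1+2\pi k/C)\le k.$$

Take a sector of degree at most $k$. If one of its points lies in another remaining sector, then by connectivity that point lies in a neighbor in the support. Thus step 3 succeeds.

Among the sectors of one part that contain a point $z$, the last one removed has $z$ in its residual, and no other does. There are $b(k)$ parts, which gives both claims. ∎

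## Appendix B: Suboptimality Guarantees

We use a version of the basic inequality in [1, Appendix A]. Let $\mathcal A=\{a_i\}$ be a joint action and $\mathcal O=\{o_i\}$ an optimal one. Let $r_i(a)$ be the marginal gain of $a\in\mathcal V_i$ over some subset of $\mathcal A\setminus\{a_i\}$, which may depend on $a$. With $I=\{i:a_i\ne o_i\}$, curvature and submodularity give

$$f(\mathcal O)+(1-\kappa_f)\sum_{i\in I}r_i(a_i)\le f(\mathcal O\cup\mathcal A)\le f(\mathcal A)+\sum_{i\in I}r_i(o_i).$$

Rearranging, and adding nonnegative terms for $i\notin I$, we obtain

$$\mathrm{OPT}\le f(\mathcal A)+\kappa_f\sum_{i\in\mathcal N}r_i(a_i)+\sum_{i\in\mathcal N}\big[r_i(o_i)-r_i(a_i)\big]. \tag{5}$$

**Proof of Theorem 2.** All sectors containing a point of a grid square $Q$ belong to $\mathcal F_Q$, and adding neighbors only shrinks residuals. By Theorem 1, the network in the last round of each epoch has overcount at most $b(\lfloor\alpha/9\rfloor)$.

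In an epoch, let $r_i(a)\in[0,1]$ be the reward camera $i$ would receive if it played $a$ and the others kept their actions. Given the past, this reward vector is independent of camera $i$'s current draw.

For such rewards, Exp3 with $V$ arms, $J$ updates, and learning rate $\sqrt{2\ln V/(JV)}$ has expected regret at most $\sqrt{2JV\ln V}$ against any fixed arm [11, Theorem 3.1]. Average (5) over the $J=T/L$ epochs, apply (2), and take expectations. ∎

**Proof of Theorem 3.** Take $r_i(a)=f(a\mid a_{\mathcal N_i})$. The last sum in (5) is nonpositive, so it suffices to prove $\sum_i r_i(a_i)\le\beta f(\mathcal A)$. This is immediate if $f(\mathcal A)=0$, so assume otherwise.

In the network of Theorem 1, discard neighbors whose sectors miss $S(a_i)$. The residuals are unchanged, and the remaining neighbors lie in $\mathcal M_i$. Maximizing VoC minimizes the residual's measure, so (2) proves claim 1.

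For greedy lists, let $\Phi_s$ be the sum of the residual measures after $s$ entries, divided by $f(\mathcal A)$. Then $\Phi_s$ is nonincreasing and $\Phi_0\le M+1$.

Fix $k\ge C$. Suppose a camera has current residual measure $x$, and residual measure $x^*$ in the network of Theorem 1 with bandwidth $k$. Its at most $k$ neighbors in that network together cover at least $x-x^*$ of its current residual. So the next greedy entry gains at least $(x-x^*)/k$. Summing over the cameras and iterating gives

$$\Phi_{s+t}\le b(k)+e^{-t/k}\,\Phi_s. \tag{6}$$

After $s_0=\lceil C\ln(M+1)\rceil$ entries, $\Phi_{s_0}\le2b(C)$. If $\Phi_s\le2b(k)$, then (6) with bandwidth $2k$, together with $b(k)\le2b(2k)$, gives

$$\Phi_{s+4k}\le b(2k)+2e^{-2}b(k)\le2b(2k).$$

Thus $\Phi_{s_0+4k}\le2b(k)$ for every $k=2^jC$ with $j\ge0$.

For claim 2, take the largest such $k$ with $s_0+4k\le\alpha$, which is $\Omega(\alpha)$. For claim 3, take the smallest such $k$ with $k\ge C/\theta$. Then $b(k)=1$ and $k=O(1/\theta)$. Apply (6) for another $\lceil k\ln(2/\epsilon)\rceil$ entries. ∎

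## Appendix C: Lower Bounds

**Proof of Theorem 4.** Let $k=\lfloor1/(8\alpha\theta)\rfloor\ge1$. Place targets of weight 1 at the grid points

$$\big(x/(4\alpha),\ y\theta\big),\qquad 1\le x\le2\alpha,\quad 1\le y\le4\alpha k.$$

For each $1\le y\le2\alpha k$ and $0\le j<k$, place a camera at $(0,y\theta)$. Its *forward* heading points right with slope $4\alpha j\theta\le1/2$, and its *backward* heading is opposite. Put a private target of weight $\alpha/2$ on its backward axis at distance $\theta/4$. There are $n=2\alpha k^2$ cameras.

Since $\theta\le1/8$, every direction in a sector has slope in $[-1,1]$, within $\theta$ of the slope of the axis. The grid has abscissa at most $1/2$ and vertical spacing $\theta$. So a forward sector contains exactly the $2\alpha$ grid targets on its axis. Distinct axes share at most one target.

A backward sector contains only its camera's private target. Indeed, the axes of co-located cameras differ in slope by at least $4\theta$, and all other cameras are at vertical distance at least $\theta$.

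Whichever $\alpha$ neighbors are used, forward earns at least $2\alpha-\alpha=\alpha$, while backward earns $\alpha/2$. Each backward round therefore adds at least $\alpha/2$ to the regret against forward. So the expected number of backward rounds is $o(T)$.

The asymptotic value is thus at most the total grid weight, $8\alpha^2k$. If all cameras face backward, the value is $n\alpha/2=\alpha^2k^2$. The ratio is at most $8/k\le128\alpha\theta$.

No target lies on a sector boundary. The targets can therefore be replaced by small disks with areas proportional to their weights. ∎

**Remark 2.** Embed this instance in space, for any $k$. Replace each sector by a circular cone of unit range and any fixed aperture less than $\pi$, touching the plane only along the sector's axis. The same targets are covered. The ratio is then at most $8/k=O(\sqrt{\alpha/n})$, whatever the aperture.

**Proof of Theorem 5.** We adapt the independent-set argument of [2], [3]. Space the cameras equally on a circle of radius $0.9$. Let $p_{ij}=\Pr[j\in\mathcal N_i]$ and $k=\lfloor n/(4\alpha)\rfloor$. For a uniformly random $k$-subset $I$ of the cameras,

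$$\mathbb E\sum_{i,j\in I}p_{ij}\le\alpha k^2/n\le k/4.$$

Fix a subset $I$ with sum at most $k/4$. At least $k/2$ of its members satisfy $\sum_{j\in I}p_{ij}\le1/2$. Call them *active*.

Put a target of weight 1 at the center, and a target of weight $1/4$ radially just outside each active camera. Active cameras may face inward or outward, and the others may only face outward. Since $\theta\le\pi/2$, an inward sector stays in the disk bounded by the circle and contains only the central target. An outward sector contains only its camera's own target, if it has one.

Conditioned on the past and on its own action, an active camera hears no active camera with probability at least $1/2$. Facing inward therefore has expected reward at least $1/2$, while facing outward earns $1/4$. Sublinear regret forces $o(T)$ outward rounds in expectation.

The asymptotic value is at most 1, while $\mathrm{OPT}\ge k/8$. The ratio is at most $8/k\le64\alpha/n$. ∎

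## References

[1] Z. Xu and V. Tzoumas, "Self-configurable mesh-networks for scalable distributed submodular bandit optimization," arXiv:2602.19366, 2026.

[2] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," *IEEE Trans. Control Netw. Syst.*, 2018.

[3] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," *IEEE Trans. Control Netw. Syst.*, 2019.

[4] M. Corah and N. Michael, "Distributed submodular maximization on partition matroids for planning on large sensor networks," *IEEE Conf. Decision and Control*, 2018.

[5] P. Sharma, A. Navsalkar, Z. Xu, and V. Tzoumas, "Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots," arXiv:2610.19417, 2026.

[6] R. Raman and S. Ray, "Constructing planar support for non-piercing regions," *Discrete Comput. Geom.*, 2020.

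[7] J. Matoušek, J. Pach, M. Sharir, S. Sifrony, and E. Welzl, "Fat triangles determine linearly many holes," *SIAM J. Comput.*, 1994.

[8] J. Pach and G. Tardos, "On the boundary complexity of the union of fat triangles," *SIAM J. Comput.*, 2002.

[9] S. Arya, T. Malamatos, and D. M. Mount, "Space-time tradeoffs for approximate nearest neighbor searching," *J. ACM*, 2009.

[10] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Appl. Math.*, 1984.

[11] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, 2012.
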